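\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\Alg}{\mathcal{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\allOne}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tight Lower Bounds for Low-Error Path Finding\\ in Constant-Degree Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alon, Gr\o nlund, J\o rgensen and Larsen showed that a path between any two nodes of an $n$-node expander can be found with failure probability $\delta$ after visiting $O(\sqrt{n\ln(1/\delta)})$ nodes. Their lower bound is $\Omega(\sqrt n)$, which leaves open whether the dependence on $\delta$, or even the use of randomness, is needed. We show that both are. For every fixed degree $d\ge3$ and all $0\le\delta\le1/4$, the optimal worst case number of queries is $\Theta(\min\{n,\sqrt{n\ln(1/\delta)}\})$. In particular, no deterministic algorithm is sublinear. This holds when all non-trivial eigenvalues are promised to be at most $2\sqrt{d-1}+\varepsilon$ in absolute value, for any small fixed $\varepsilon>0$. It also holds for simple bipartite Ramanujan graphs, when $n$ is a multiple of a constant depending on $d$.
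\end{abstract}

\section{Introduction}
Reporting a path between two given nodes $s,t$ of an undirected graph takes linear time using breadth first search (BFS), and on general graphs nothing faster is possible. The situation is different for expanders. Call a simple $d$-regular graph on $n$ nodes an $(n,d,\lambda)$-graph if all eigenvalues of its adjacency matrix, except the largest, lie in $[-\lambda,\lambda]$. Alon, Gr\o nlund, J\o rgensen and Larsen~\cite{agjl} analysed two algorithms on such graphs. The first is bidirectional BFS. It is deterministic, and when $\lambda$ is close to the asymptotically optimal value $2\sqrt{d-1}$, it visits roughly $\sqrt n$ nodes. This guarantee covers only \emph{most} targets $t$. The second, BFS + Random Walks, is randomized and covers \emph{all} pairs: if $\lambda\le d/2$, it visits $O(\sqrt{n\ln(1/\delta)})$ nodes and finds a path of logarithmic length with probability $1-\delta$. The same paper proves a lower bound of $\Omega(\sqrt n)$ on random regular graphs of constant degree.

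That lower bound does not grow as $\delta$ shrinks. It thus leaves room for an algorithm with the virtues of both, namely a deterministic one that connects every pair in about $\sqrt n$ steps, at least on the very best expanders. We rule this out, and determine the complexity up to constant factors for all $\delta\le 1/4$.

We use the model of~\cite{agjl}. The nodes are $[n]=\{1,\dots,n\}$, with $s=1$ and $t=n$, and a \emph{node-incidence query} reveals the set of edges at a node of the algorithm's choice. An algorithm has \emph{error $\delta$} on a class of graphs if, on each graph in the class, it outputs a valid $s$-$t$ path (of any length) with probability at least $1-\delta$. Queries are counted in the worst case over both the input and the random choices. We set $\ln(1/0)=\infty$. Hidden constants may depend on $d$ and $\varepsilon$, but never on $\delta$.

\paragraph{Near-Ramanujan Graphs.}
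Our first result shows that BFS + Random Walks makes an optimal number of queries.
\begin{theorem}
\label{thm:near}
Fix $d\ge3$ and $\varepsilon>0$. Let $n$ be sufficiently large with $dn$ even, and let $0\le\delta\le1/4$. An algorithm with error $\delta$ on $(n,d,2\sqrt{d-1}+\varepsilon)$-graphs must make $\Omega(\min\{n,\sqrt{n\ln(1/\delta)}\})$ node-incidence queries.
\end{theorem}
The shape of the bound comes from the birthday paradox, as it does in distribution testing~\cite{dgpp}. In a random regular graph, $q\ll n$ queries uncover nothing but a forest with probability $\exp(-O(q^2/n))$. This alone does not prove the theorem. A random regular graph is disconnected with probability at least $n^{-O(1)}$, so for $q\gg\sqrt{n\ln n}$, all the failures might occur on inputs that are not expanders. We therefore show that the graph remains near-Ramanujan when conditioned to contain an arbitrary forest on a small constant fraction of its nodes.

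\paragraph{Ramanujan Graphs.}
One might still hope for a better algorithm when there is no slack $\varepsilon$ at all. A $d$-regular bipartite graph is \emph{bipartite Ramanujan} if, apart from one copy each of $d$ and $-d$, its eigenvalues are at most $2\sqrt{d-1}$ in absolute value. Our main result is that these graphs are just as hard.
\begin{theorem}
\label{thm:ram}
Fix $d\ge3$. Let $n$ be a sufficiently large multiple of $2^{\lceil\lg_2 d\rceil+1}$, and let $0\le\delta\le1/4$. An algorithm with error $\delta$ on simple $d$-regular bipartite Ramanujan graphs with $n$ nodes must make $\Omega(\min\{n,\sqrt{n\ln(1/\delta)}\})$ node-incidence queries.
\end{theorem}
Both theorems are tight, the first whenever $2\sqrt{d-1}+\varepsilon<d$. Taking $\delta=0$ shows that a sublinear algorithm must give up either determinism or some pairs of nodes:
\begin{corollary}
\label{cor:det}
On the graphs of Theorem~\ref{thm:near}, and on those of Theorem~\ref{thm:ram}, a deterministic algorithm that always reports an $s$-$t$ path needs $\Omega(n)$ queries.
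\end{corollary}
We remark that restarting a randomized search gives an algorithm that never fails and makes $O(\sqrt n)$ queries \emph{in expectation}. For algorithms of that kind, our theorems bound the tail of the running time from below. We leave open the case of non-bipartite graphs with $\varepsilon=0$, and the case of growing $d$.

\paragraph{Techniques and Related Work.}
Bidirectional search is known to be instance-optimal, or nearly so, in several settings~\cite{hhrtt,bjtwy}. Those lower bounds concern algorithms that find shortest paths on all graphs, and do not apply under a promise of expansion. Our reduction from algorithms to randomly embedded forests follows an idea used in~\cite{gr,childs}. Trees have been grafted onto expanders with little harm to the spectrum in~\cite{ags,alon,paredes}, and the proof of Theorem~\ref{thm:near} is in that spirit.

Theorem~\ref{thm:ram} builds on the interlacing families of Marcus, Spielman and Srivastava~\cite{mss1,mss4}, as developed by Hall, Puder and Sawin~\cite{hps} and by Cohen~\cite{cohen}. This method normally produces a single Ramanujan graph, whereas a randomized algorithm must be defeated by a distribution. We give each Ramanujan graph a weight proportional to its characteristic polynomial at $2\sqrt{d-1}$. Under the resulting distribution, \emph{every} forest appears at least $n^{-O(1)}$ times as often as in a random bipartite regular multigraph. We then remove the polynomial loss by running many copies of the algorithm on the same graph.

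\paragraph{Overview.}
Section~\ref{sec:upper} records the matching upper bound. Section~\ref{sec:lower} reduces both theorems to one statement about forests, and proves it first for near-Ramanujan graphs and then for Ramanujan graphs.

\section{Upper Bound}
\label{sec:upper}
The analysis in~\cite{agjl} assumes $\lambda\le d/2$, which excludes bipartite graphs and small degrees. Making the walk lazy removes the assumption. We include this routine variant only to justify the claim that our bounds are tight. Throughout, $J$ denotes an all-1's matrix.
\begin{lemma}
\label{lem:upper}
Fix $\kappa>0$. On $d$-regular graphs whose second largest eigenvalue is at most $(1-2\kappa)d$, error $\delta\le1/4$ is achievable with $O(\min\{n,\sqrt{n\ln(1/\delta)}\})$ queries.
\end{lemma}
\begin{proof}
Let $k=\lceil\sqrt{n\ln(2/\delta)}\rceil$. If $k\ge n$, query every node. Otherwise, find a set $V_s$ of $k$ nodes by BFS from $s$, and walk from $t$ according to $M=(I+A/d)/2$, where $A$ is the adjacency matrix. We have $0\preceq M\preceq(1-\kappa)I+\kappa J/n$. After $\lceil\ln(n)/\kappa\rceil$ steps, no node has probability above $2/n$. The principal submatrix of $M$ outside $V_s$ has norm at most $1-\kappa k/n$. The next $\lceil k/\kappa\rceil$ steps thus all miss $V_s$ with probability at most $2\exp(-k^2/n)\le\delta$.
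\end{proof}

\section{Lower Bounds}
\label{sec:lower}
We write $\rho=2\sqrt{d-1}$ and $\zeta=1/\sqrt{d-1}$. All forests below have maximum degree at most $d$.

Give each of the $n$ nodes $d$ \emph{half-edges}. A \emph{pairing} is a perfect matching of the half-edges, and we view it as a $d$-regular multigraph. Every simple $d$-regular graph arises in this way. A \emph{partial pairing} is a subset of a pairing. Loops and pairs of parallel edges count as cycles. A (partial) pairing is \emph{bipartite} if each of its edges joins a left node, in $\{1,\dots,n/2\}$, to one of the remaining right nodes.

\subsection{From Algorithms to Forests}
Let $T$ be a forest with a root in each component, and let $G$ be a pairing. A \emph{random immersion} of $T$ in $G$ is generated as follows. Place the roots at independent uniform nodes. Once a node of $T$ is placed at $u$, assign to its children distinct uniform half-edges of $u$, excluding the one by which $u$ was reached. Place each child at the other end of its edge. The immersion is \emph{injective} if no two nodes of $T$ land on the same node.

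Given a random forest $\bT$ with at most $k$ nodes, let $f(G)$ be the probability, over both $\bT$ and the immersion, that the immersion in $G$ is injective. We use three simple properties.
\begin{enumerate}
\item[(F1)] Each node of the forest lands on a uniform node of $G$. Indeed, by induction on the depth, each child is assigned a uniform half-edge of $G$.
\item[(F2)] An outcome consists of the forest, the positions of its nodes and the half-edges used by its edges. Its probability is $0$ if $G$ does not contain its image, and is otherwise independent of $G$. Hence $f(G)$ is a non-negative combination of indicators of events $F\subseteq G$, where each $F$ is a partial pairing without cycles.
\item[(F3)] If $k\le n/6$ and $\bG$ is a uniform pairing, or a uniform bipartite pairing, then
\[
\E f(\bG)\ge(1-3k/n)^k\ge\max\{1-3k^2/n,\ \exp(-6k^2/n)\}.
\]
To see this, reveal the edges of $\bG$ as they are used. Until the first collision, each partner is uniform among at least $dn/3$ half-edges, of which at most $dk$ belong to occupied nodes. A root collides with probability at most $k/n$.
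\end{enumerate}

\begin{lemma}
\label{lem:reduce}
Let $\Alg$ make at most $q$ queries, where $k=(d+1)(q+2)\le n$. There is a random forest $\bT$ with at most $k$ nodes such that, for every simple $d$-regular $G$, the algorithm fails with probability at least $f(G)$ on a uniformly random relabeling of $G$.
\end{lemma}
\begin{proof}
It suffices to treat deterministic $\Alg$, since we may afterwards mix the forests obtained for the different settings of its random choices. We answer the queries from a growing forest on a subset of $[n]$, stopping $\Alg$ if it exceeds $q$ queries. Initially the forest consists of the two roots $s$ and $t$. On query $i$, we add $i$ as a new root if it is absent. We then raise its degree to $d$ by giving it a uniformly random set of children from outside the forest. Components never merge, so the path reported by $\Alg$ has an edge $(u,v)$ that is not in the forest. Take the first such edge, add $u$ and $v$ as roots if they are absent, and process one extra query for $u$. Let $\bT$ be the final forest.

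Consider a possible \emph{trace} $\tau$, meaning the list of all these queries and answers, and let $T_\tau$ be its forest. Every queried node has degree $d$ in $T_\tau$. So on any $d$-regular graph containing $T_\tau$, the trace is $\tau$, the edge $(u,v)$ is absent and $\Alg$ fails. In particular, no such graph contains $T_\tau$ for two different traces.

Suppose $T_\tau$ has $k'$ nodes and $c$ roots, and that the $j$'th query created $r_j$ children. There are $n^c\prod_jr_j!$ equally likely immersions of $T_\tau$ in $G$. If a fraction $f_\tau$ of them is injective, then the relabeled graph contains $T_\tau$ with probability
\[
f_\tau\cdot\frac{n^c\prod_jr_j!}{n(n-1)\cdots(n-k'+1)}.
\]
The probability that our process generates $\tau$ is $\prod_jr_j!$ divided by all but $c$ of the factors in this denominator. The displayed quantity is therefore at least $f_\tau\Pr[\tau]$, and we sum over $\tau$.
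\end{proof}

Both theorems now reduce to the following statement, which does not mention algorithms.
\begin{lemma}
\label{lem:hard}
Let $\cG$ be the class of graphs in Theorem~\ref{thm:near} or in Theorem~\ref{thm:ram}, with $n$ as in that theorem. There are constants $0<\eta<1$ and $C>0$ such that, for every random forest with at most $k\le\eta n$ nodes, some $G\in\cG$ has $f(G)\ge\frac13\exp(-Ck^2/n)$.
\end{lemma}
To deduce the theorems, suppose $\Alg$ has error $\delta\le1/4$ on $\cG$ with $q$ queries, and put $k=(d+1)(q+2)$. If $k>\eta n$, then $q=\Omega(n)$. Otherwise, as $\cG$ is closed under relabeling, Lemma~\ref{lem:reduce} and Lemma~\ref{lem:hard} give $3\delta\ge\exp(-Ck^2/n)$. Thus $\delta>0$ and $Ck^2/n\ge\ln(1/(3\delta))\ge\ln(1/\delta)/5$, as required. The rest of the paper proves Lemma~\ref{lem:hard}.

\subsection{Near-Ramanujan Graphs}
Here $\cG$ is the class of $(n,d,\rho+\varepsilon)$-graphs. We need two known results. The first is Friedman's theorem~\cite{friedman}. Its version for pairings follows from~\cite[Theorem 2]{bordenave} by the Ihara--Bass formula~\cite{bass}.
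\begin{theorem}[\cite{friedman,bordenave}]
\label{thm:friedman}
For fixed $d\ge3$ and $\varepsilon>0$, the adjacency matrix $A$ of a uniform pairing satisfies $\|A-(d/n)J\|\le\rho+\varepsilon$ with probability $1-o(1)$.
\end{theorem}
\begin{theorem}[\cite{bc,mckay}]
\label{thm:simple}
Fix $d$. Let $F$ be a simple graph of maximum degree at most $d$, and give node $i$ a number $d_i\le d$ of half-edges, with even total $M\to\infty$. A uniform matching of these half-edges creates no loop, no parallel edges and no edge of $F$ with probability $(1+o(1))\exp(-a-a^2-b)$, where $a=\sum_id_i(d_i-1)/(2M)\le d$ and $b=\sum_{ij\in F}d_id_j/M\le d^2$.
\end{theorem}

\begin{lemma}
\label{lem:planted}
There are constants $0<\eta\le1/6$ and $0<c<1$ such that the following holds for large $n$. If $F$ is a partial pairing with no cycles and at most $\eta n$ edges, then a uniform pairing containing $F$ lies in $\cG$ with probability at least $c$.
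\end{lemma}
Lemma~\ref{lem:hard} follows for this class. By (F2) and (F3), some $G\in\cG$ has $f(G)\ge c\exp(-6k^2/n)$. This suffices when $k^2/n\ge c/6$, since the factor $c$ can then be absorbed in $C$. For smaller $k$, a uniform pairing has $\E[1-f(\bG)]\le c/2$ and lies in $\cG$ with probability at least $c$, so some $G\in\cG$ has $f(G)\ge1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Start from a uniform pairing $\bG'$ and install the edges of $F$ one by one. To install a missing edge $\{h_1,h_2\}$, replace the edges $\{h_1,h_1'\},\{h_2,h_2'\}$ by $\{h_1,h_2\},\{h_1',h_2'\}$. By symmetry, the result $\bG$ is a uniform pairing containing $F$. The adjacency matrices $A$ and $A'$ of $\bG$ and $\bG'$ agree outside the rows and columns of a set $D$ of at most $4\eta n$ nodes.

Let $\beta=\varepsilon\zeta/2$. We first show that, for a small enough constant $\alpha\le1/8$ and with probability $1-o(1)$,
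\begin{equation}
\label{eq:sparse}
\text{every set $X$ of at most $\alpha n$ nodes spans at most $(1+\beta)|X|$ edges of $\bG$.}
\end{equation}
Consider the sets $X$ of size $\ell$ on which $F$ induces $j$ components. Such a set is described by one node from each component and one bit per half-edge met while exploring the components. There are thus at most $\binom nj2^{d\ell}\le(n/\ell)^je^\ell2^{d\ell}$ of them. Since $F$ has $\ell-j$ edges in $X$, violating~\eqref{eq:sparse} takes more than $j+\beta\ell$ further edges. Reveal the partners of the free half-edges of $X$ one at a time. Each falls in $X$ with probability at most $d\ell/(dn-2\eta n-2d\ell)\le2\ell/n$, so $X$ violates~\eqref{eq:sparse} with probability at most $2^{d\ell}(2\ell/n)^{j+\beta\ell}$. Summing over $X$ and $1\le j\le\ell$ gives at most $(4^{d+1}e(2\ell/n)^\beta)^\ell$. For small $\alpha$, the sum of this over $1\le\ell\le\alpha n$ is $o(1)$.

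Assume~\eqref{eq:sparse}, and let $y$ be a vector supported on at most $\alpha n$ nodes. We bound $y^TAy$ through edge density, in the spirit of~\cite{hayes}. For each edge $uv$,
\[
2|y_uy_v|\le\zeta(y_u^2+y_v^2)+(1/\zeta-\zeta)\min\{y_u^2,y_v^2\}.
\]
Applying~\eqref{eq:sparse} to the sets $\{v:y_v^2>\xi\}$ and integrating over $\xi>0$ shows that the minima sum to at most $(1+\beta)\|y\|^2$. Hence
\begin{equation}
\label{eq:small}
|y^TAy|\le\big(d\zeta+(1+\beta)(1/\zeta-\zeta)\big)\|y\|^2\le(\rho+\varepsilon/2)\|y\|^2.
\end{equation}

Next we split an arbitrary vector $x$ using the IMS localization formula (see~\cite{simon}). Choose an integer $R$ with $2d/R^2\le\varepsilon/2$, and then $\eta$ with $4\eta d^R\le\alpha$. Let $\theta_v=(\pi/2)\min\{\dist_{\bG}(v,D)/R,1\}$, and put $y_v=x_v\cos\theta_v$ and $z_v=x_v\sin\theta_v$. Then $\|y\|^2+\|z\|^2=\|x\|^2$ and
\[
|x^TAx-y^TAy-z^TAz|=\Big|\sum_{u,v}A_{uv}x_ux_v(1-\cos(\theta_u-\theta_v))\Big|\le\frac{2d}{R^2}\|x\|^2.
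\]
The support of $y$ has size at most $|D|d^R\le\alpha n$, so~\eqref{eq:small} applies. As $z$ vanishes on $D$, we have $z^TAz=z^TA'z$. By Theorem~\ref{thm:friedman} for $\bG'$ and $\varepsilon/2$, it follows that with probability $1-o(1)$, all $x$ satisfy
\[
\Big|x^TAx-\frac dn\Big(\sum_vx_v\sin\theta_v\Big)^2\Big|\le(\rho+\varepsilon)\|x\|^2.
\]
So $A$ is within $\rho+\varepsilon$ in norm of a positive semidefinite matrix of rank at most one. All its eigenvalues except the largest are then at most $\rho+\varepsilon$ in absolute value. Finally, by Theorem~\ref{thm:simple}, $\bG$ is simple with probability bounded away from $0$.
\end{proof}

\subsection{Ramanujan Graphs}
From now on all pairings are bipartite, and $\bG$ is a uniform one. We allow parallel edges until the end of this subsection. For a pairing $G$ with adjacency matrix $A$, define
\[
\chi_G(x)=\frac{\det(xI-A)}{x^2-d^2},\qquad
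W(G)=\begin{cases}\chi_G(\rho)/\Phi^n&\text{if $G$ is bipartite Ramanujan,}\\0&\text{otherwise,}\end{cases}
\]
where $\Phi=\zeta^{-1}(1-\zeta^2)^{1-d/2}$. Note that $W\ge0$. For a partial pairing $K$, let $w(K)=\sum_C\zeta^{|C|}$, where $C$ ranges over the cycles of $K$ and $|C|$ is the length. The next two lemmas are proved in Section~\ref{sec:interlace} and Section~\ref{sec:moment}.
\begin{lemma}
\label{lem:first}
If $w(K)\le1/10$, then $\E[W(\bG)\mid K\subseteq\bG]\ge1/(2\rho^2)$.
\end{lemma}
\begin{lemma}
\label{lem:second}
$\E\,W(\bG)=O(n^{24})$.
\end{lemma}
Lemma~\ref{lem:first} says in particular that every forest across the bipartition extends to a Ramanujan multigraph on the same nodes. Deterministic algorithms are defeated by this alone. The weights are needed for randomized ones.

Let $k\le n/6$ and $\gamma=\exp(-6k^2/n)$. We claim that for large $n$, some bipartite Ramanujan pairing $G$ has
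\begin{equation}
\label{eq:goal}
f(G)\ge\gamma^{25001}/3.
\end{equation}
By (F2), Lemma~\ref{lem:first} and (F3), we have $\E[W(\bG)f(\bG)]\ge\gamma/(2\rho^2)$. By Lemma~\ref{lem:second}, some $G$ with $W(G)>0$ then has $f(G)\ge\gamma n^{-25}$. This proves~\eqref{eq:goal} when $\gamma\le n^{-0.001}$.

\paragraph{Removing the Polynomial Loss.}
Assume now that $\gamma>n^{-0.001}$, so that $k^2\le n\ln n$. Let $g=(1/4)\lg_{d-1}n$, and call a cycle \emph{short} if its length is at most $g$. Call $G$ \emph{nice} if $f(G)\ge\gamma/2$ and at most $n^{1/3}$ of its nodes lie on short cycles. For $\ell\le g$, the expected number of $\ell$-cycles in $\bG$ is at most $\ell^{-1}\big(\frac{(n/2)d(d-1)}{dn/2-\ell}\big)^\ell=O((d-1)^\ell/\ell)$. So the expected number of nodes on short cycles is $O(n^{1/4})$. Also $\Pr[f(\bG)\ge\gamma/2]\ge\gamma/2$ by (F3). Hence $\bG$ is nice with probability at least $\gamma/2-O(n^{-1/12})\ge\gamma/4$.

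Take $L=\lceil\ln^2n\rceil$ independent copies of $\bT$ and immerse them independently in a pairing $G$. Let $K$ be the union of the images, and let $X$ be the set of nodes lying in at least two images. Let $h(G)$ be the probability that all $L$ immersions are injective and $w(K)\le1/10$. Clearly $h(G)\le f(G)^L$. We show that
\begin{equation}
\label{eq:h}
h(G)\ge f(G)^L/2\quad\text{for nice }G.
\end{equation}
Condition on all immersions being injective. They remain independent, and the probability of any event concerning one of them grows by a factor of at most $2/\gamma$. By (F1), some image meets a short cycle with probability at most $L(2/\gamma)kn^{-2/3}=o(1)$, and $\E|X|\le L^2(2/\gamma)^2k^2/n=o(n^{0.003})$. So with probability at least $1/2$, there is no short cycle in $K$ and $|X|\le n^{0.003}$. It suffices to show that these two properties imply $w(K)\le1/10$.

A path of $K$ with no inner node in $X$ lies in a single image. As that image is a forest, the path is determined by its ends and the index of the image. For the same reason, each cycle of $K$ has at least two nodes in $X$. Traverse a cycle of length $\ell>g$ in rounds, starting from a node of $X$. In each round, first advance to the last node of $X$ that is at most $g/2$ steps ahead, possibly staying put and never passing the end of the traversal. This part is determined by its ends, since there are no short cycles. Then, unless the cycle is complete, advance to the next node of $X$. A round has at most $L|X|^2$ descriptions, and all rounds but the last advance more than $g/2$ steps. The number of $\ell$-cycles is therefore at most
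\[
(2L|X|^2)^{2\ell/g+2}\le n^{0.028\ell/g}\le n^{\ell/(16g)}=(d-1)^{\ell/4}.
\]
Thus $w(K)\le\sum_{\ell>g}(d-1)^{-\ell/4}=o(1)$, which proves~\eqref{eq:h}.

As in (F2), $h(G)$ is a non-negative combination of indicators of events $K\subseteq G$, now with $w(K)\le1/10$. Lemma~\ref{lem:first} and~\eqref{eq:h} give
\[
\E[W(\bG)f(\bG)^L]\ge\E[W(\bG)h(\bG)]\ge\frac{\E\,h(\bG)}{2\rho^2}\ge\frac{\gamma}{16\rho^2}(\gamma/2)^L.
\]
By Lemma~\ref{lem:second}, some $G$ with $W(G)>0$ has $f(G)\ge n^{-25/L}\gamma/2\ge\gamma/3$. This completes the proof of~\eqref{eq:goal}.

\paragraph{Removing Parallel Edges.}
A signing of the edges of $G$ defines a \emph{2-lift}. Each node is doubled, and each edge becomes the straight or the crossed matching between the copies of its ends, according to its sign. The spectrum of the lift is that of $G$ together with that of the signed adjacency matrix~\cite{bl}.
\begin{theorem}[\cite{mss1}]
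\label{thm:sign}
Every simple bipartite graph of maximum degree at most $d$ has a signing whose signed adjacency matrix has norm at most $\rho$.
\end{theorem}
Given a bipartite Ramanujan multigraph, group parallel edges into pairs as far as possible and give the two edges of each pair opposite signs. These cancel in the signed matrix. The remaining edges form a simple graph, which we sign by Theorem~\ref{thm:sign}. The lift is bipartite Ramanujan, and an edge multiplicity $j$ has become at most $\lceil j/2\rceil$. After $\lceil\lg_2d\rceil$ such lifts the graph is simple. Lifting cannot decrease $f$, because a random immersion in the lift projects to a random immersion in the base, and is injective if its projection is.

To prove Lemma~\ref{lem:hard} for the class in Theorem~\ref{thm:ram}, we thus take $\eta=1/(12d)$, apply~\eqref{eq:goal} with $n/2^{\lceil\lg_2d\rceil}\ge n/(2d)$ nodes, and lift.

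\subsection{Proof of Lemma~\ref{lem:first}}
\label{sec:interlace}
Write $r_1(p)\ge r_2(p)\ge\cdots$ for the roots of a real-rooted polynomial $p$. Two monic real-rooted polynomials $p,p'$ of equal degree are \emph{compatible} if they have a common interlacing, that is, if $r_{i+1}(p)\le r_i(p')$ and $r_{i+1}(p')\le r_i(p)$ for all $i$. We use the following standard facts about monic polynomials (see~\cite{cs,mss1} and~\cite[Lemma 2.2]{mss4}).
\begin{enumerate}
\item[(I1)] Two polynomials of equal degree are compatible if and only if all their convex combinations are real-rooted.
\item[(I2)] A convex combination of finitely many pairwise compatible polynomials is real-rooted and compatible with each of them.
\item[(I3)] If $\deg p_0=\deg p-1$ and $p-\xi p_0$ is real-rooted for all real $\xi$, then $p_0$ is real-rooted and interlaces $p$.
\end{enumerate}
For a random orthogonal $\mu\times\mu$ matrix $\bO$, a real symmetric $n\times n$ matrix $B$ and real $n\times\mu$ matrices $X,Y$, put
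\[
p_{\bO}(x)=\E\det(xI-B-X\bO Y^T-Y\bO^TX^T).
\]
Let $\bP$ be a uniform permutation matrix, and let $\chi_K=\E[\chi_{\bG}\mid K\subseteq\bG]$. In our application, $B$ is the adjacency matrix of $K$, and $X$ and $Y$ record which nodes own the $\mu$ free half-edges on the left and on the right. In that case $p_{\bP}=(x^2-d^2)\chi_K$.

\paragraph{Reflections.}
We start with a variant of the swap argument of~\cite{mss4,hps}. Call $\bO$ \emph{good} if $p_{\bO}$ is real-rooted for all $B,X,Y$. We claim that
\begin{equation}
\label{eq:reflect}
\text{if $\bO$ is good and $H$ is a fixed reflection, then $H\bO$ is good and $p_{\bO},p_{H\bO}$ are compatible.}
\end{equation}
Goodness follows by replacing $X$ with $XH$. Write $H=I-2vv^T$ and $u=Xv$. If $u=0$, the two polynomials are equal. Otherwise, the two random symmetric matrices differ by a matrix of the form $uy^T+yu^T$, so they have the same compression to $u^\perp$. Let $p_0$ be the expected characteristic polynomial of this compression. Adding $\xi uu^T/\|u\|^2$ to $B$ subtracts $\xi p_0$ from both $p_{\bO}$ and $p_{H\bO}$. By (I3), $p_0$ interlaces both, which proves~\eqref{eq:reflect}.

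It follows by induction on $\mu$ that $\bP$ is good. Indeed, $\bP$ conditioned on its first column is good by the induction hypothesis, after moving the fixed part into $B$. These $\mu$ conditional distributions differ from each other by transpositions, which are reflections. Their polynomials are thus pairwise compatible, and (I2) applies.

\paragraph{From Polynomials to Weights.}
We next show that for every partial pairing $K$,
\begin{equation}
\label{eq:descent}
\text{if all roots of $\chi_K$ are less than $\rho$, then }\ \Phi^n\,\E[W(\bG)\mid K\subseteq\bG]\ge\chi_K(\rho).
\end{equation}
We use induction on $\mu$. If $\mu=0$, then $K$ is bipartite Ramanujan, as its spectrum is symmetric, and equality holds. Otherwise, let $K_1,\dots,K_\mu$ be the ways to match the first free half-edge on the right, so that $\chi_K$ is the average of the $\chi_{K_j}$. We just saw that the polynomials $(x^2-d^2)\chi_{K_j}$ are pairwise compatible, and by (I1) so are the $\chi_{K_j}$. By (I2), each $\chi_{K_j}$ has at most one root in $[\rho,\infty)$. If $\chi_{K_j}(\rho)>0$, it has none, and induction gives $\Phi^n\E[W(\bG)\mid K_j\subseteq\bG]\ge\chi_{K_j}(\rho)$. If $\chi_{K_j}(\rho)\le0$, the same inequality holds since $W\ge0$. Averaging over $j$ proves~\eqref{eq:descent}.

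\paragraph{Comparison with Random Signs.}
Let $\bar p$ be the polynomial $p_{\bO}$ for a uniform \emph{signed} permutation matrix $\bO$. We claim that $\bar p$ is real-rooted and compatible with $p_{\bP}$. This is trivial for $\mu=0$, so let $\mu\ge1$.

We use the quadrature principle of~\cite{mss4,hps}. By Laplace expansion and Cauchy--Binet, the determinant defining $p_{\bO}$ is a linear combination of products of two (possibly empty) minors of $\bO$. Suppose $\bO$ is uniform in a compact group of orthogonal matrices whose exterior powers are irreducible over $\mathbb C$ and pairwise non-isomorphic. By Schur orthogonality, the expectation of each such product then depends only on the dimension, and not on the group. The condition holds for the permutation matrices acting on $\allOne^\perp$~\cite{hps}. It holds for the signed permutations, as the signs act by distinct characters on the standard basis vectors of the exterior powers, and the permutations are transitive on each basis up to sign. Hence it also holds for the full orthogonal group.

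For a unit vector $b$, let $p_b$ be the polynomial of a uniform orthogonal matrix conditioned to map $b_0=\allOne/\sqrt\mu$ to $b$. Quadrature in $\allOne^\perp$ gives $p_{b_0}=p_{\bP}$ for all $B,X,Y$, so this conditional distribution is good. The distributions for $b\ne b'$ differ by the reflection exchanging $b$ and $b'$. By~\eqref{eq:reflect}, they are all good and the $p_b$ are pairwise compatible. Quadrature in $\mathbb R^\mu$ shows that $\bar p$ is the average of $p_b$ over the sphere. By Carath\'eodory's theorem it is a finite convex combination of the $p_b$, in which we may include $p_{b_0}$. The claim now follows from (I2).

\paragraph{Bounding the Signed Polynomial.}
For a multigraph $H$, let $M_H(x)=\sum_j(-1)^jm_jx^{|V(H)|-2j}$ be its matching polynomial, where $m_j$ counts matchings with $j$ edges. The polynomial $\bar p$ is the expected characteristic polynomial of a uniform completion of $K$ with independent uniform signs on the new edges. Expand the determinant as in~\cite{gg}. Terms with a cycle through a new edge have mean zero, so
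\begin{equation}
\label{eq:sachs}
\bar p(x)=\E\Big[\sum_{\cC}(-2)^{|\cC|}M_{\bG-V(\cC)}(x)\ \Big|\ K\subseteq\bG\Big],
\end{equation}
where $\cC$ ranges over collections of node-disjoint cycles of $K$, including the empty one, and $|\cC|$ is the number of cycles.

For $x\ge\rho$, write $x=1/z+(d-1)z$ with $0<z\le\zeta$. Following Heilmann and Lieb~\cite{hl}, apply induction to the recursion $M_H=xM_{H-v}-\sum_{\text{edges }vu}M_{H-v-u}$. For $H$ of maximum degree at most $d$, this gives $M_H(x)>0$ and
\[
\frac{M_{H-v}(x)}{M_H(x)}\le z\quad\text{if }\deg_H(v)<d,\qquad\quad
\frac{M_{H-v}(x)}{M_H(x)}\le\frac1{x-dz}=\frac z{1-z^2}\le2z\quad\text{for all }v.
\]
Deleting the nodes of a cycle $C$ in order thus multiplies the matching polynomial by at most $2\zeta^{|C|}$. So the sum in~\eqref{eq:sachs} is at least
\[
M_{\bG}(x)\Big(2-\prod_C(1+4\zeta^{|C|})\Big)\ge(2-e^{4w(K)})M_{\bG}(x)\ge M_{\bG}(x)/2>0.
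\]
Moreover, for every pairing $G$ and $x>\rho$,
\[
\frac{\mathrm d}{\mathrm dx}\ln M_G(x)=\sum_v\frac{M_{G-v}(x)}{M_G(x)}\le\frac{nz}{1-z^2}=\frac{\mathrm d}{\mathrm dx}\ln\Big(\big(z^{-1}(1-z^2)^{1-d/2}\big)^n\Big).
\]
The difference of the two logarithms tends to $0$ as $x\to\infty$, so $M_G(\rho)\ge\Phi^n$. We conclude that $r_1(\bar p)<\rho$ and $\bar p(\rho)\ge\Phi^n/2$.

Compatibility gives $r_{i+1}(p_{\bP})\le r_i(\bar p)<\rho<d$. Hence $d$ is the largest root of $p_{\bP}$, and all roots of $\chi_K$ are less than $\rho$. Both $p_{\bP}$ and $\bar p$ are even, since the graphs are bipartite. Therefore
\[
\chi_K(\rho)=\prod_{i=2}^{n/2}(\rho^2-r_i(p_{\bP})^2)\ge\prod_{i=1}^{n/2-1}(\rho^2-r_i(\bar p)^2)\ge\frac{\bar p(\rho)}{\rho^2}\ge\frac{\Phi^n}{2\rho^2}.
\]
Together with~\eqref{eq:descent}, this proves Lemma~\ref{lem:first}.

\subsection{Proof of Lemma~\ref{lem:second}}
\label{sec:moment}
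We bound the second moment of the characteristic polynomial, a quantity that is used for other random matrices in e.g.~\cite{bcg}. Let $m=dn/2$, and let $\bP$ be the uniform $m\times m$ permutation matrix that describes $\bG$. Let $S$ be block diagonal with $n/2$ blocks $\zeta(J-I)$ of size $d$, one for each node on a side. For the non-backtracking matrix $\mathcal B$ of $\bG$, the Ihara--Bass formula~\cite{bass} states that
\[
\det(I-\zeta\mathcal B)=(1-\zeta^2)^{m-n}\det\big((1+(d-1)\zeta^2)I-\zeta A\big),\qquad\text{where }\ \zeta\mathcal B=\begin{pmatrix}0&\bP S\\\bP^TS&0\end{pmatrix}.
\]
Thus $Z:=\det(I-\bP S\bP^TS)$ equals $\det(\rho I-A)/\Phi^n$. Since $d^2-\rho^2=(d-2)^2\ge1$, we have $W(\bG)\le|Z|$, and it suffices to prove $\E Z^2=O(n^{48})$.

\paragraph{A Sum of Squares.}
Encode four sets $R_1,C_1,R_2,C_2\subseteq[m]$, with $|R_1|=|C_1|$ and $|R_2|=|C_2|$, by a word $\omega$ of length $m$ over the alphabet $\{0,1\}^4$. The bits of the $i$'th letter record, in this order, which of the sets contain $i$. For a permutation $\pi$ of $[m]$, let
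\[
D_\omega(\pi)=\det(S_{\pi(i)\pi(j)})_{i\in R_1,j\in C_1}\cdot\det(S_{\pi(i)\pi(j)})_{i\in R_2,j\in C_2}.
\]
Cauchy--Binet and the symmetry of $S$ give $Z^2=\sum_\omega(-1)^{|R_1|+|R_2|}D_\omega(\pi)D_\omega(\mathrm{id})$ for a uniform $\pi$.

Call the letters $0000,1100,0011,1111$ \emph{plain} and the other twelve \emph{special}. The \emph{content} $\nu$ of a word lists the number $\nu_\sigma$ of occurrences of each letter $\sigma$. Let $N_\nu$ be the number of words with content $\nu$. Fix one of them with all special letters first, and write $D_\nu$ for its function. If $\omega$ is the rearrangement of this word by $\pi'$, then $D_\omega(\pi)=\pm D_\nu(\pi\pi')$, with a sign that does not depend on $\pi$. For independent uniform $\pi,\pi'$, the permutations $\pi\pi'$ and $\pi'$ are also independent and uniform. Hence
\begin{equation}
\label{eq:squares}
\E Z^2=\sum_\nu\pm N_\nu\,\E[D_\nu(\pi\pi')D_\nu(\pi')]\le\sum_\nu N_\nu(\E D_\nu)^2.
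\end{equation}
Call a letter \emph{odd} if it has an odd number of 1's. Exchanging two positions that hold the same odd letter negates $D_\nu$, which forces $\E D_\nu=0$. We may thus assume that each of the eight odd letters occurs at most once.

\paragraph{Factoring over Nodes.}
Think of $\pi$ as placing the letters on the $m$ half-edges. Condition on its values at the special positions. Let $\alpha$ be the resulting placement of special letters, and $\alpha_v$ the part at node $v$. As $S$ is block diagonal, $D_\nu(\pi)$ vanishes unless each node has as many rows as columns in each of the two minors. In that case it is the product over the nodes of two minors of $\zeta(J-I)$, written with their special rows and columns first, times a sign. The sign does not depend on where the plain letters go, since these appear last and in the same order among the rows and the columns.

Introduce a variable $z_\sigma$ for each plain letter. Let $Q_{\alpha_v}(z)$ be the sum, over all ways to fill the rest of node $v$ with plain letters, of the product of its two minors and the variables of the letters used. It is defined up to sign, and is zero if the numbers of rows and columns disagree. Since $N_\nu$ is the number of placements $\alpha$ times the number of ways to complete one, we get
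\[
N_\nu|\E D_\nu|\le\sum_\alpha\Big|\text{coefficient of }\prod_{\sigma\text{ plain}}z_\sigma^{\nu_\sigma}\text{ in }\prod_vQ_{\alpha_v}(z)\Big|.
\]
Put $r_\sigma=\sqrt{\nu_\sigma/m}$, so that $\sum_\sigma r_\sigma^2=1$. Let $r^\nu=\prod_\sigma r_\sigma^{\nu_\sigma}$, with $0^0=1$, and let $r^{\alpha_v}$ be the product of $r_\sigma$ over the letters placed by $\alpha_v$. Writing each coefficient as a Cauchy integral over the torus $|z_\sigma|=r_\sigma$ gives
\begin{equation}
\label{eq:torus}
N_\nu|\E D_\nu|\,r^\nu\le\max_{|z_\sigma|=r_\sigma}\ \sum_\alpha\prod_vr^{\alpha_v}|Q_{\alpha_v}(z)|.
\end{equation}
Let $\Gamma(z)$ be the sum of $r^{\alpha_v}|Q_{\alpha_v}(z)|$ over all placements at a single node that use no odd letter. We show below that $\Gamma\le1$ on the torus. At most eight nodes hold odd letters. They can be chosen in $O(n^8)$ ways and contribute a factor $O(1)$ each, so~\eqref{eq:torus} is $O(n^8)$. There are at most $(m+1)^{16}$ contents, and $N_\nu r^{2\nu}$ is the probability of the most likely one when the letters are drawn independently with probabilities $\nu_\sigma/m$. So $N_\nu r^{2\nu}\ge(m+1)^{-16}$, and
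\[
N_\nu(\E D_\nu)^2=\frac{(N_\nu|\E D_\nu|\,r^\nu)^2}{N_\nu r^{2\nu}}=O(n^{32}).
\]
Summing over $\nu$ in~\eqref{eq:squares} gives $\E Z^2=O(n^{48})$.

\paragraph{A Single Node.}
It remains to prove $\Gamma\le1$. Write $z_{xy}$ for the variable of the plain letter $xxyy$. Define vectors $u^0=(1,-\zeta)$ and $u^1=(1,(d-1)\zeta)$, indexed by $\{0,1\}$, and put $a_{ij}=\sum_{x,y}u^i_xu^j_yz_{xy}$.

A principal minor of $\zeta(J-I)$ of order $j$ equals $(1-j)(-\zeta)^j$. If $x_1,\dots,x_d$ are the indicators of its rows, this value can be written as $\frac1d\sum_hu^1_{x_h}\prod_{h'\ne h}u^0_{x_{h'}}$. Multiplying two such expressions and summing over the fillings, a node with no special letter has
\[
Q_\emptyset=\frac1d\,a_{00}^{d-1}a_{11}+\frac{d-1}d\,a_{00}^{d-2}a_{01}a_{10}.
\]
The special letters that are not odd are $1010,0101,1001,0110$. In each of the two minors, such a letter is either a row or a column, but not both. Two rows at one node that are not columns are equal, and make the minor vanish. So a non-empty placement contributes only if it consists of one copy each of $1010,0101$, or one copy each of $1001,0110$. Each pair can be placed in $d(d-1)$ ways. A minor with one such row, one such column and $j$ common indices equals $\zeta(-\zeta)^j$, so here $|Q_{\alpha_v}|=\zeta^2|a_{00}|^{d-2}$. Let $\Sigma$ be the sum of $r_\sigma^2$ over these four letters. Using $(d-1)\zeta^2=1$ and the AM--GM inequality, we obtain
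\[
\Gamma\le\frac{|a_{00}|^{d-2}}{2d}\Big(|a_{00}|^2+|a_{11}|^2+(d-1)(|a_{01}|^2+|a_{10}|^2)+d^2\Sigma\Big).
\]
The vectors $\sqrt{(d-1)/d}\,u^0$ and $\sqrt{1/d}\,u^1$ are orthonormal. Therefore
\[
(d-1)^2|a_{00}|^2+(d-1)(|a_{01}|^2+|a_{10}|^2)+|a_{11}|^2=d^2\sum_{x,y}|z_{xy}|^2\le d^2(1-\Sigma).
\]
Combining the last two displays yields $\Gamma\le|a_{00}|^{d-2}(d-(d-2)|a_{00}|^2)/2$. The right hand side is largest at $|a_{00}|=1$, where it equals $1$. This proves Lemma~\ref{lem:second}, and with it Theorem~\ref{thm:ram}.

\end{document}
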